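# Sharp Hardness of Choosing the Stabilizing Shift in the Proximal Gradient Algorithm with Adjoint Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the adjoint of a projector $H$ is replaced by a surrogate $K$, the proximal gradient algorithm can be stabilized by a quadratic term of weight $\kappa$, which biases the reconstruction. The known spectral rule may require $\kappa>\varepsilon^2/4$, where $\varepsilon$ is the norm of $K-H^\top$. We show that, unless P = NP, no polynomial-time rule lowers this worst-case constant, even for the $\ell_1$ penalty and even on pairs that need no shift. Consider the unrelaxed algorithm with step sizes up to $1.9/(|||H|||^2+\kappa)$, and fix $\delta\in\,]0,1[$. It is NP-hard to distinguish two kinds of pairs. For the first, the algorithm converges for every $\kappa\ge0$ and every separable convex penalty. For the second, at every $\kappa\le(1-\delta)\varepsilon^2/4$, the $\ell_1$ iteration oscillates for suitable data and initialization. This holds when $K$ has only two wrong entries. With one wrong entry, the constant becomes $1/16$. That constant is also sharp: for any rank-one mismatch, any convex penalty and $\kappa>\varepsilon^2/16$, bounded iterates converge for small step sizes, although monotonicity may fail.**

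***Index Terms*—Proximal gradient algorithm, adjoint mismatch, soft-thresholding, stability, hardness of approximation.**

## I. Introduction

Many imaging problems consist in estimating $\overline x\in\mathbb R^N$ from noisy data $y\approx H\overline x$, where $H\in\mathbb R^{M\times N}$. A standard estimate is obtained by solving

$$\operatorname*{minimize}_{x\in\mathbb R^N}\ \tfrac12\|y-Hx\|^2+g(x)+\tfrac\kappa2\|x\|^2 \tag{1}$$

with the proximal gradient algorithm (PGA), where $g$ is a convex penalty. In tomography, the matrix $H^\top$ in the gradient step is often replaced by a cheaper backprojector $K$. The iterates may then diverge unless the *shift* $\kappa$ is large enough. Since the shift biases the estimate, it should be as small as stability allows.

For $g=0$, the eigenvalues of $KH$ determine the required shift [1], [2]. For general $g$, Savanier, Chouzenoux, Pesquet, Riddell and Trousset [3], [4] choose $\kappa$ so that the symmetric part of $KH+\kappa\,\mathrm{Id}$ is positive definite. Later analyses of other splitting methods rely on strong convexity that dominates the mismatch [5], on monotonicity [6], or on semimonotonicity [7]. The rule of [3] makes no use of $g$, although the experiment in that paper uses a very special penalty, the $\ell_1$ norm in a wavelet basis. One may therefore hope for an efficient test that plays for soft-thresholding the role that eigenvalues play for $g=0$.

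In this paper, we rule out such a test unless P = NP, and we determine the best worst-case shift that can be certified in polynomial time. The closest earlier lower bounds concern linear algebra. Recognizing P-matrices is co-NP-complete [8], and both the real structured singular value [9] and the condition number of weighted least squares [10] are hard to approximate. Our result separates global convergence of the nonlinear iteration from sustained oscillation, for almost matched pairs. Its gap extends from zero up to the sufficient shift.

Section II sets the framework. Section III states the lower bound and proves the convergence results, including the matching bound for rank-one mismatches. Section IV constructs the hard pairs, and Section V concludes.

## II. Optimization background

### A. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $|||\cdot|||$ for the spectral norm, $e_i$ for the canonical basis vectors, and $P_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. The class of proper, lower-semicontinuous, convex functions is $\Gamma_0(\mathbb R^N)$. Such a function is *separable* if $g(x)=\sum_i g_i(x_i)$. Penalties that are separable in an orthonormal basis $W$ reduce to this case through the pair $(HW^\top,WK)$. We set

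$$E=K-H^\top,\qquad \varepsilon=|||E|||>0,\qquad G=H^\top H+\kappa\,\mathrm{Id},\qquad L=G+EH.$$

### B. Mismatched algorithm and spectral rule

We study the unrelaxed iteration

$$x_{n+1}=T_\gamma x_n:=\operatorname{prox}_{\gamma g}\big(x_n-\gamma(Lx_n-Ky)\big). \tag{2}$$

A step size is *admissible* if $0<\gamma\le1.9/|||G|||$. The upper limit is the value used in the experiment of [3]. Define

$$F(x)=\tfrac12\langle Gx,x\rangle-\langle Ky,x\rangle+g(x),\qquad d_n=x_{n+1}-x_n .$$

Then (2) is equivalent to

$$v_n:=Ld_n-d_n/\gamma\ \in\ \partial F(x_{n+1})+EHx_{n+1}. \tag{3}$$

Let $\widetilde\lambda_{\min}$ be the smallest eigenvalue of the symmetric part of $KH$. If $\kappa>-\widetilde\lambda_{\min}$ and $\gamma$ is small enough, then (2) converges to its unique fixed point for all $g\in\Gamma_0(\mathbb R^N)$, $y$ and $x_0$ [3, Section III]. Since $\langle KHx,x\rangle\ge\|Hx\|^2-\varepsilon\|Hx\|\|x\|$, we have

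$$-\widetilde\lambda_{\min}\le\varepsilon^2/4. \tag{4}$$

### C. Harmless pairs and shift rules

A pair $(H,K)$ is *harmless* if, for every $\kappa\ge0$, separable $g\in\Gamma_0(\mathbb R^N)$, data $y$ and admissible $\gamma$, iteration (2) has a unique fixed point and converges linearly to it from every $x_0$.

A *shift rule* is a polynomial-time algorithm that maps a rational pair $(H,K)$ to a rational $\kappa\ge0$, with the following guarantee: for $g=\|\cdot\|_1$, there is an admissible $\gamma$ such that (2) converges for all $y$ and $x_0$.

The *cost* of a rule is the supremum of $\kappa/\varepsilon^2$ over harmless pairs. It measures the shift that the rule imposes where none is needed. By (4), the rule of [3] can be implemented with cost at most $1/4$ plus an arbitrarily small margin.

## III. Limits of stabilization

### A. Main results

Set $\mu_1=1/16$ and $\mu_2=1/4$.

**Theorem III.1** *Fix a rational $\delta\in\,]0,1[$ and $m\in\{1,2\}$. It is NP-hard to distinguish harmless rational pairs from rational pairs that have both of the following properties for $g=\lambda\|\cdot\|_1$ and every $\lambda>0$.*

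(i) *For every $\kappa\in[0,(1-\delta)\mu_m\varepsilon^2]$, there exist $y$ and $x_0$ such that, for every admissible $\gamma$, the iterates (2) are bounded and $\inf_n\|d_n\|>0$.*

(ii) *For every $\kappa\in[0,(1-\delta)\varepsilon^2/4]$, there exists $y$ such that (2) has at least two fixed points.*

*This remains true when $H$ and $K$ have nonnegative entries, $K$ differs from $H^\top$ in exactly $m$ entries, $\varepsilon\le|||H|||/N$, and $H$ is injective with condition number polynomial in $N$.*

The proof is given in Section IV. The next result explains why the constant is smaller when $m=1$.

**Proposition III.2** *Assume that $E$ has rank one and $\kappa>\varepsilon^2/16$. There exists $\overline\gamma>0$, depending only on $(H,K,\kappa)$, such that for all $\gamma\in\,]0,\overline\gamma]$, $g\in\Gamma_0(\mathbb R^N)$ and $y$, every bounded sequence generated by (2) converges to a fixed point.*

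**Corollary III.3** *Assume that P $\ne$ NP. The infimum of the costs of shift rules is $1/4$. For rules restricted to rank-one mismatches, it is $1/16$. It is $1/4$ again if these restricted rules must also guarantee a unique fixed point.*

*Proof.* A rule with a smaller cost would distinguish the two cases of Theorem III.1 for some $\delta$. The upper bounds $1/4$ follow from (4).

For a rank-one mismatch, try $\kappa=(1+\delta)\varepsilon^2/16$. Keep this value if all eigenvalues of $L$ have positive real part, which the Routh–Hurwitz criterion decides in polynomial time. Otherwise output $\varepsilon^2$, which is valid by (4). Harmless pairs pass the test, as the choice $g=0$ shows.

If the test is passed, $\mathrm{Id}-\gamma L$ has spectral radius below one for small $\gamma$. For $g=\|\cdot\|_1$, the vectors $x_{n+1}-(\mathrm{Id}-\gamma L)x_n$ are bounded. Hence the iterates are bounded, and Proposition III.2 applies. ∎

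**Remark III.4** Take $H=(2\ \ 1)$ and $K=(-2\ \ 1)^\top$, so that $\varepsilon=4$. Proposition III.2 covers every $\kappa>1$, whereas the spectral rule requires $\kappa>4$. For $\kappa<3/2$, the trace of $L$ is negative, so even the area-contraction criterion known for differential equations [11] fails.

### B. Convergence for a rank-one mismatch

We add to $F$ an integral term of Lur'e–Postnikov type, and conclude with an error-bound argument in the manner of [12].

*Proof of Proposition III.2.* Write $EHx=\phi(x)u$, where $\|u\|=1$ and $\phi$ is a linear form with $|\phi(x)|\le\varepsilon\|Hx\|$. Set $Q=\mathrm{Id}-uu^\top$ and $t_n=\langle u,x_n\rangle$. Since $\kappa>\varepsilon^2/16$, we can choose $\alpha\in\,]0,1[$ such that

$$q:=\frac{\varepsilon}{4\sqrt{\kappa(1-\alpha)}}\quad\text{satisfies}\quad q(1+2\alpha)<1 .$$

*Step 1: a reference curve.* Let $\rho=\varepsilon^2/(4\alpha)+\kappa/\alpha^2$ and $L_\rho=L+\rho uu^\top$. Young's inequality gives, for every $h$,

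$$\langle L_\rho h,h\rangle\ge\frac{1-\alpha}{\varepsilon^2}\phi(h)^2+\kappa\|h\|^2+\frac{\kappa}{\alpha^2}\langle u,h\rangle^2. \tag{5}$$

Thus, for each $t\in\mathbb R$, the inclusion $Ky+\rho tu\in L_\rho\psi+\partial g(\psi)$ has a unique solution $\psi(t)$, and $\psi$ is $(\rho/\kappa)$-Lipschitz.

Put $h_n=x_{n+1}-\psi(t_{n+1})$. By (3) and the monotonicity of $\partial g$,

$$\langle L_\rho h_n,h_n\rangle\le\langle v_n,h_n\rangle\le\|Qv_n\|\|h_n\|+\|v_n\||\langle u,h_n\rangle|.$$

Combining this with (5) and Young's inequality yields

$$\|h_n\|\le\|v_n\|/\kappa,\qquad|\phi(h_n)|\le2q\big(\|Qv_n\|+\alpha\|v_n\|\big). \tag{6}$$

*Step 2: descent.* Define

$$V(x)=F(x)+\int_0^{\langle u,x\rangle}\phi(\psi(t))\,dt .$$

By (3), $v_n-\phi(x_{n+1})u\in\partial F(x_{n+1})$. For $n\ge1$, convexity of $F$ and the Lipschitz bound on $\psi$ therefore give

$$\begin{aligned}V(x_{n+1})-V(x_n)&\le-\|d_n\|^2/\gamma-\phi(h_n)\langle u,d_n\rangle+C_1\|d_n\|^2\\&\le-\big(1-q(1+2\alpha)-C_2\gamma\big)\|d_n\|^2/\gamma .\end{aligned}$$

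The second line uses (6) and $2\|Qd_n\||\langle u,d_n\rangle|\le\|d_n\|^2$. The constants $C_1,C_2$ depend only on $(H,K,\kappa)$. For $\gamma$ below a threshold $\overline\gamma$ with the same dependence, $V$ thus decreases by at least $a\|d_n\|^2$, where $a>0$.

If the iterates are bounded, $V(x_n)$ has a finite limit $V_\infty$. Consequently $d_n$, $v_n$ and $h_n$ tend to zero.

*Step 3: convergence.* It suffices to show that $(t_n)$ converges. Suppose instead that $I=\,]\liminf t_n,\limsup t_n[$ is nonempty. Since $d_n\to0$, every $t\in I$ is a cluster value of $(t_n)$, and $x_n\to\psi(t)$ along the corresponding subsequence. Hence $\langle u,\psi(t)\rangle=t$ and, by lower semicontinuity, $V(\psi(t))\le V_\infty$.

Let $\Delta_n=V(x_n)-V_\infty\ge0$. Whenever $t_{n+1}\in I$, we have $h_n\perp u$, and so

$$\Delta_{n+1}\le F(x_{n+1})-F(\psi(t_{n+1}))\le\langle v_n,h_n\rangle\le C_3\|d_n\|^2$$

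with $C_3$ independent of $n$. Together with $\Delta_n\ge\Delta_{n+1}+a\|d_n\|^2$, this implies

$$\sqrt{\Delta_n}-\sqrt{\Delta_{n+1}}\ge\big(\sqrt{C_3+a}-\sqrt{C_3}\big)\|d_n\|.$$

The steps with $t_{n+1}\in I$ therefore have finite total length. This is impossible, because $(t_n)$ crosses the middle third of $I$ infinitely often with vanishing steps. Hence $(x_n)$ converges, and its limit is a fixed point by continuity of $T_\gamma$. ∎

### C. A criterion for harmless pairs

The following criterion uses a supremum over diagonal weights, as in the theory of scaled pseudoinverses [13].

**Proposition III.5** *Assume that $H$ is injective and that*

$$|||EH(H^\top H+D)^{-1}|||\le1/100 \tag{7}$$

*for every nonnegative diagonal matrix $D$. Then $(H,K)$ is harmless.*

*Proof.* Let $g$ be separable, $w\in\partial F(x)$ and $w'\in\partial F(x')$. Then $w-w'=H^\top H(x-x')+\pi$, where $\pi_i(x_i-x_i')\ge0$ for all $i$. For $t>0$, there is a nonnegative diagonal $D$ with $\pi=D(x-x'+t\pi)$. Applying (7) and letting $t\to0$ gives

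$$\|EH(x-x')\|\le\|w-w'\|/100. \tag{8}$$

Since $F$ is strongly convex, the map $w\mapsto-EH(\partial F)^{-1}(w)$ is well defined, and it is a contraction by (8). Hence (2) has a unique fixed point $\widetilde x$, which minimizes $\widetilde F=F+\langle EH\widetilde x,\cdot\rangle$.

Put $b_n=EH(x_n-\widetilde x)$. By (3),

$$w_n:=(G-\mathrm{Id}/\gamma)d_n-b_n\in\partial\widetilde F(x_{n+1}).$$

For admissible $\gamma$, inequalities (7) and (8) give

$$\|b_n\|\le\|b_{n+1}\|+\|EHd_n\|\le\frac{\|w_n\|+\|Gd_n\|}{100}\le\frac{3\|d_n\|/\gamma+\|b_n\|}{100}.$$

Thus $\|b_n\|\le\|d_n\|/(33\gamma)$. For $n\ge1$, it follows that

$$\widetilde F(x_n)-\widetilde F(x_{n+1})\ge-\langle w_n,d_n\rangle+\tfrac12\langle Gd_n,d_n\rangle\ge\Big(\frac1{20}-\frac1{33}\Big)\frac{\|d_n\|^2}{\gamma}.$$

By strong convexity, $\widetilde F(x_{n+1})-\widetilde F(\widetilde x)$ is at most a constant times $\|w_n\|^2$, hence at most a constant times $\|d_n\|^2$. This gap therefore decreases geometrically, and $x_n\to\widetilde x$ linearly. ∎

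## IV. Construction of hard projector/backprojector pairs

We now prove Theorem III.1. We take $\varepsilon=4$, so that $\mu_1\varepsilon^2=1$ and $\mu_2\varepsilon^2=4$. Two slowly moving pixels will form an oscillator. The other pixels encode a graph, and they can close the feedback loop of the oscillator only along a long simple path.

### A. Problem statement

We use the following consequence of [14], [15] (see also [16]). There is $c_0>0$ such that it is NP-hard to distinguish graphs on $p$ vertices that have a Hamiltonian path from those whose simple paths have at most $(1-2c_0)p$ edges.

Let $\ell$ be the largest odd integer below $p$. For large $p$, it is then NP-hard to distinguish:

- the *long case*, in which some simple path has $\ell$ edges;
- the *short case*, in which every simple path has at most $(1-c_0)\ell$ edges.

### B. A planar oscillator

Let $h=\delta/2$, and let $S$ consist of the first $m$ rows of the $2\times2$ identity matrix. Define

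$$\begin{aligned}B&=(2\ \ 1),&\Delta&=\operatorname{diag}(2+h,\,1-h)&&\text{if }m=1,\\ B&=\begin{pmatrix}2&h\\0&2\end{pmatrix},&\Delta&=\operatorname{diag}(4,\,4-h^2)&&\text{if }m=2.\end{aligned}$$

Set $X=B^\top B-4S^\top B$. In both cases $X_{11}=-4$, and $X+\Delta$ equals, respectively,

$$\begin{pmatrix}h-2&-2\\2&2-h\end{pmatrix},\qquad\begin{pmatrix}0&-2h\\2h&0\end{pmatrix}.$$

These matrices have zero trace and positive determinant. Choose $\sigma\in\,]0,\delta/4]$ such that $X_t:=X+\Delta+te_2e_2^\top$ has positive determinant for $|t|\le\sigma$. For $z=(z^1,z^2)$, define

$$f_0(z)=X_{-\sigma}z+2\sigma\big(z^2-P_{[-1,1]}z^2\big)e_2 .$$

**Lemma IV.1** *There exist $z_0\in\mathbb R^2$ and $\tau,\varrho>0$ with the following property. If $0<\gamma\le\tau$, and $z_{k+1}=z_k-\gamma(f_0(z_k)+b_k)$ with $\|b_k\|\le\tau$ for all $k<n$, then $\|z_n\|\le\varrho$ and $\|f_0(z_n)\|\ge2\tau$.*

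*Proof.* The eigenvalues of $X_\sigma$ and $-X_{-\sigma}$ have positive real parts. By Lyapunov's theorem, there are scalar products $\langle\cdot,\cdot\rangle_\pm$ and $a>0$ with $\pm\langle X_{\pm\sigma}z,z\rangle_\pm\ge a\|z\|_\pm^2$. Choose $\omega>0$ such that $f_0(z)=X_{-\sigma}z$ when $\|z\|_-\le2\omega$, and take $\|z_0\|_-=\omega$.

The function $f_0(z)-X_\sigma z$ is bounded. For all small $\tau$, we thus have

$$\|z_{k+1}\|_+\le(1-a\gamma/2)\|z_k\|_++C\gamma .$$

This gives a bound $\varrho$ independent of $\tau$ and $\gamma$.

Next, $\|z_k\|_-\ge\omega$ is preserved when $\tau$ is small. If $\omega\le\|z_k\|_-\le2\omega$, then $\|z_{k+1}\|_-\ge(1+a\gamma)\omega-C\gamma\tau\ge\omega$. If $\|z_k\|_->2\omega$, the same conclusion holds because the step has length $O(\gamma)$.

Finally, $f_0(z)=X_tz$ for some $|t|\le\sigma$ depending on $z$, so $f_0$ vanishes only at the origin. Its norm is therefore at least $2\tau$ on the compact set $\{\|z\|\le\varrho,\ \|z\|_-\ge\omega\}$ once $\tau$ is small. ∎

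### C. Implementation

The construction uses positive rational parameters, chosen in this order:

1. a small $c$, with $1/c\in\mathbb N$ and $c^2\le\delta/4$, and a large $\Lambda\ge1$;
2. a large $A$;
3. $\nu=\nu_0/p^3$, with $\nu_0$ small;
4. a large $R$, polynomial in $p$, with $R\nu\ge4N$.

The constants $c,\Lambda,A,\nu_0$ do not depend on the graph. Put $\Gamma=1+A/\ell$, so that $1+A\le\Gamma^\ell\le e^A$.

The unknown is $x=(z,\xi/R)$, with $z\in\mathbb R^2$. Let $r=Yz+Z\xi$ collect the following rows. Each network and each tuning row has its own components of $\xi$.

*Networks.* Add two nodes, $\mathrm{in}$ and $\mathrm{out}$, to the graph. Replace each edge by two opposite arcs of weight $\Gamma$. For each original vertex $v$, add an arc $\mathrm{in}\to v$ of weight $1/(p\Gamma^\ell)$ and an arc $v\to\mathrm{out}$ of weight $p\Lambda$. An arc $a=(v\to v')$ of weight $w_a$ has a variable $\xi_a$ and a column $Z_a=w_ae_v+e_{v'}$. A network with input $s\in\mathbb R$ has one row per node, given by

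$$\Lambda s\,e_{\mathrm{in}}+\sum_a\xi_aZ_a. \tag{9}$$

We use $m$ copies, with inputs $(Bz)_1,\dots,(Bz)_m$.

*Tuning rows.* For $j\in\{1,2\}$ and $1\le l\le8/c^2$, we include the row $c(z^j+\xi_{jl})$.

The pair is defined by

$$Hx=(Yz+Z\xi,\ cz,\ \nu\xi),\qquad K=H^\top+4\sum_{i=1}^m e_i\,e_{\mathrm{out},i}^\top , \tag{10}$$

where $e_{\mathrm{out},i}$ selects the output row of copy $i$.

Both matrices are nonnegative and computable in polynomial time, and $\varepsilon=4$. The last $N$ rows of $H$ show that $H^\top H\succeq c^2\mathrm{Id}$, that $|||H|||\ge4N$, and that $K$ is surjective. Since $p\le N=O(p^2)$ and all entries are polynomially bounded, the condition number of $H$ is polynomial in $N$.

### D. Results in the short case

**Lemma IV.2** *Let $r$ be the vector (9), where $\xi$ minimizes $\|r\|^2+\sum_aD_a\xi_a^2$ for some weights $D_a>0$. In the short case,*

$$|r_{\mathrm{out}}|\le\Lambda^2(1+A)^{-c_0}|s|.$$

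*Proof.* Comparison with $\xi=0$ gives $|r_{\mathrm{in}}|\le\Lambda|s|$. Optimality gives $\langle Z_a,r\rangle=-D_a\xi_a$.

Say that a node $v$ *points to* $v'$ if some arc $a$ joining them, in either direction, satisfies $\xi_ar_v>0$. In that case $r_v\langle Z_a,r\rangle<0$, whence

$$|r_v|\le(Z_{v'a}/Z_{va})\,|r_{v'}|. \tag{11}$$

Let $U$ be the set of nodes reachable from $\mathrm{out}$ through this relation, including $\mathrm{out}$ itself. If $\mathrm{in}\notin U$, then

$$\sum_{v\in U}r_v^2=\sum_a\xi_a\sum_{v\in U}Z_{va}r_v\le0 .$$

Indeed, an arc with both ends in $U$ contributes $-D_a\xi_a^2$, and an arc with exactly one end $v$ in $U$ has $\xi_ar_v\le0$. Thus $r_{\mathrm{out}}=0$.

If $\mathrm{in}\in U$, take a shortest chain from $\mathrm{out}$ to $\mathrm{in}$. Its inner nodes form a simple path of the graph. Multiplying (11) along the chain gives

$$|r_{\mathrm{out}}|\le p\Lambda\cdot\Gamma^{(1-c_0)\ell}\cdot\frac{|r_{\mathrm{in}}|}{p\Gamma^\ell}\le\Lambda(1+A)^{-c_0}|r_{\mathrm{in}}|.\qquad∎$$

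We now verify (7). Let $(H^\top H+D)x=w$. Then $\|z\|\le\|w\|/c^2$, and the last $N-2$ equations read

$$Z^\top(Yz+Z\xi)+D'\xi=w'/R,$$

where $D'\succeq\nu^2\mathrm{Id}$ is diagonal and $\|w'\|\le\|w\|$. Let $\xi'$ solve these equations with the same $z$ and zero right-hand side. Subtracting and pairing with $\xi-\xi'$ gives

$$\|Z(\xi-\xi')\|^2+\nu^2\|\xi-\xi'\|^2\le\|w\|\|\xi-\xi'\|/R,$$

so that $\|Z(\xi-\xi')\|\le\|w\|/(2R\nu)$. Lemma IV.2 applies to $\xi'$ in each network. Consequently,

$$\|EHx\|\le4\left(\frac{\Lambda^2|||B|||}{c^2(1+A)^{c_0}}+\frac1{2R\nu}\right)\|w\|.$$

The factor is at most $1/100$ for large $A$ and $R$. By Proposition III.5, the pair is harmless.

### E. Results in the long case

We first show that the $\ell_1$ penalty can imitate simple constraints.

**Lemma IV.3** *Let $K$ be surjective. Let $\mathcal C=\prod_i\mathcal C_i$, where each $\mathcal C_i$ is a point, a closed half-line or $\mathbb R$, and let $\mathcal B\subset\mathcal C$ be bounded. There exist $\lambda>0$, $y$ and $x^\sharp$ such that, for $g=\lambda\|\cdot\|_1$ and every $\gamma>0$,*

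$$T_\gamma(x+x^\sharp)=P_{\mathcal C}(x-\gamma Lx)+x^\sharp$$

*whenever $x$ and $P_{\mathcal C}(x-\gamma Lx)$ both lie in $\mathcal B$.*

*Proof.* Replace each factor $\mathbb R$ by a half-line containing the corresponding coordinate projection of $\mathcal B$. This does not affect the steps considered. Choose $x^\sharp$ so that each $\mathcal C_i+x_i^\sharp$ is $\{0\}$, $[0,+\infty[$ or $]-\infty,0]$, and set $\varsigma_i=0$, $1$ or $-1$ accordingly. Take $\lambda>\sup_{x\in\mathcal B}\|Lx\|_\infty$, and choose $y$ with $Ky=Lx^\sharp+\lambda\varsigma$.

Soft-thresholding at level $\gamma\lambda$ is then applied to $x+x^\sharp-\gamma Lx+\gamma\lambda\varsigma$. If $\varsigma_i=0$, the $i$-th output is zero. If $\varsigma_i=1$, the $i$-th input is nonnegative, so the output is the positive part of $(x+x^\sharp-\gamma Lx)_i$. The case $\varsigma_i=-1$ is symmetric. ∎

Scaling $(x,y,\lambda)$ by a common factor gives any prescribed $\lambda>0$. It therefore suffices to prove (i) and (ii) for the iteration $x_{n+1}=P_{\mathcal C}(x_n-\gamma Lx_n)$, with orbits bounded uniformly in $\gamma$.

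*Step 1: elimination of $\xi$.* Fix $\kappa\in[0,4]$. In each network, extend a simple path with $\ell$ edges to a directed path from $\mathrm{in}$ to $\mathrm{out}$. Leave its $\ell+2$ variables free, and fix the other arc variables at zero. Constrain each $\xi_{jl}$ to a set $\mathcal C_{jl}$, to be chosen below.

Let $\mathcal C'$ be the resulting constraint set for $\xi$, and let $\overline\nu=(\nu^2+\kappa/R^2)^{1/2}\le2\nu$. Define

$$\xi^*(z)=\operatorname*{argmin}_{\xi\in\mathcal C'}\ \|Yz+Z\xi\|^2+\overline\nu^2\|\xi\|^2 .$$

The first two components of $Lx$ are

$$f(z,\xi)=(\kappa+c^2)z+Y^\top r+4S^\top(r_{\mathrm{out},i})_{i\le m}.$$

Consider one network, first with $\overline\nu$ replaced by zero. Define a vector $\chi$, supported on the path, by $\chi_{\mathrm{in}}=1$ and $\chi_{v'}=-w_a\chi_v$ along each path arc $a=(v\to v')$. Among vectors supported on the path, $\chi$ spans the orthogonal complement of the free columns. Its inner entries have modulus at most $1/p$, and $\chi_{\mathrm{out}}=-\Lambda$ because $\ell$ is odd. The optimal residual is therefore $r^0=\Lambda s\chi/\|\chi\|^2$, and

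$$\Lambda r^0_{\mathrm{in}}=-r^0_{\mathrm{out}}=\frac{\Lambda^2}{\|\chi\|^2}\,s,\qquad\Lambda^2\le\|\chi\|^2\le\Lambda^2+2 .$$

Let $\xi^0$ be the corresponding coefficients. Every entry of $r^0$ has modulus at most $|s|$, and every product of consecutive weights on the path is at most $p\Lambda e^A$. Back-substitution from the output row thus gives $\|\xi^0\|=O(p^3)|s|$.

Restoring $\overline\nu$ changes the residual by at most $\overline\nu\|\xi^0\|$. Indeed, the new residual $r$ satisfies

$$\|r^0\|^2+\|r-r^0\|^2=\|r\|^2\le\|r^0\|^2+\overline\nu^2\|\xi^0\|^2 .$$

For a tuning row, $\xi^*_{jl}=P_{\mathcal C_{jl}}\big(-c^2z^j/(c^2+\overline\nu^2)\big)$. Collecting terms, we obtain

$$f(z,\xi^*(z))=Xz+(\kappa+c^2)z+c^2\sum_{j,l}\big(z^j+P_{\mathcal C_{jl}}(-z^j)\big)e_j+\eta(z), \tag{12}$$

where

$$\|\eta(z)\|\le\big(2|||X|||/\Lambda^2+C\nu_0\big)\|z\|$$

and $C$ depends only on $c$, $\Lambda$ and $A$.

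*Step 2: proof of (ii).* Take every $\mathcal C_{jl}=\mathbb R$, and impose $z^1\ge-1$ and $z^2=0$. The origin is a fixed point. At $z=-e_1$, the first component of (12) is $4-\kappa-c^2+\eta_1(-e_1)$. It is positive for all $\kappa\le4(1-\delta)$, provided $\Lambda$ is large and $\nu_0$ is small. Hence $(-e_1,\xi^*(-e_1)/R)$ is a second fixed point.

*Step 3: tuning the oscillator.* Now let $\kappa\le(1-\delta)\mu_m\varepsilon^2$, and leave $z$ unconstrained. The term $z^j+P_{\mathcal C_{jl}}(-z^j)$ in (12) takes the following values.

| $\mathcal C_{jl}$ | $\mathbb R$ | $\{0\}$ | $[-1,+\infty[$ | $]-\infty,1]$ |
|---|---|---|---|---|
| term | $0$ | $z^j$ | $\max(z^j-1,0)$ | $\min(z^j+1,0)$ |

Both diagonal entries of $\Delta-\sigma e_2e_2^\top$ lie in $[\kappa+c^2,4]$. We match them to within $c^2$ by choosing $\{0\}$ for suitably many rows. For $j=2$, we also use each of the two half-lines $\lfloor2\sigma/c^2\rfloor$ times. All remaining sets are $\mathbb R$.

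With these choices, (12) differs from $f_0(z)$ by at most $2c^2\|z\|+\|\eta(z)\|$. Taking $c$ and $1/\Lambda$ small, and later $\nu_0$ small, we obtain, uniformly in $\kappa$,

$$\|f(z,\xi^*(z))-f_0(z)\|\le\tau/2\qquad\text{for }\|z\|\le\varrho. \tag{13}$$

*Step 4: proof of (i).* Start from the point $z_0$ of Lemma IV.1 and from $\xi_0=\xi^*(z_0)$. The iteration reads

$$\begin{aligned}z_{n+1}&=z_n-\gamma f(z_n,\xi_n),\\ \xi_{n+1}&=P_{\mathcal C'}\big(\xi_n-\gamma R^2(Z^\top(Yz_n+Z\xi_n)+\overline\nu^2\xi_n)\big).\end{aligned}$$

The matrix $R^2(Z^\top Z+\overline\nu^2\mathrm{Id})$ is a principal submatrix of $G$. For admissible $\gamma$, its eigenvalues lie in $[(R\nu)^2,1.9/\gamma]$. In particular, $\gamma\le\tau$ when $R$ is large.

For fixed $z_n$, the second update is therefore a contraction with fixed point $\xi^*(z_n)$ and factor at most $1-\gamma(R\nu)^2/19$. By strong convexity, $\xi^*$ is Lipschitz with constant $C_4=|||Z^\top Y|||/\nu^2$. Thus $\zeta_n=\|\xi_n-\xi^*(z_n)\|$ satisfies $\zeta_0=0$ and

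$$\zeta_{n+1}\le\big(1-\gamma(R\nu)^2/19\big)\zeta_n+C_4\|z_{n+1}-z_n\|. \tag{14}$$

Put $b_n=f(z_n,\xi_n)-f_0(z_n)$, and suppose that $\|b_k\|\le\tau$ for all $k<n$. Lemma IV.1 gives $\|z_k\|\le\varrho$ for $k\le n$. Hence $\|z_{k+1}-z_k\|\le C_5\gamma$ for $k<n$, where $C_5=\tau+\max_{\|z\|\le\varrho}\|f_0(z)\|$. By (14),

$$\zeta_n\le19\,C_4C_5/(R\nu)^2 .$$

Both $C_4$ and the Lipschitz constant of $f$ in $\xi$ are polynomially bounded in $p$ and independent of $R$. By (13), a polynomially large $R$ therefore ensures $\|b_n\|\le\tau$, uniformly in $n$, $\kappa$ and $\gamma$.

By induction, this bound holds for all $n$. The orbit is thus bounded uniformly in $\gamma$, and Lemma IV.1 gives $\|z_{n+1}-z_n\|\ge\gamma\tau$ for all $n$. This proves (i) and completes the proof of Theorem III.1. ∎

## V. Conclusion

Unless P = NP, the spectral rule of [3] has the best worst-case constant that a polynomial-time shift rule can achieve, even for the $\ell_1$ penalty and on pairs that need no shift. For rank-one mismatches, the constant can be divided by exactly four if uniqueness of the fixed point is given up.

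These results concern the unrelaxed iteration with admissible step sizes, and guarantees that hold for all data. The hard projectors are nonnegative and polynomially conditioned, but they are not built from a scanner geometry. Whether such a geometry allows smaller shifts to be certified efficiently remains open.
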